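# Quasi-Polynomial Reliable Communication and Topology Discovery in Jointly (2f+1)-Connected Byzantine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile clients learn about distant peers only through relays, and a Byzantine relay can forge both messages and the routes they supposedly took. Without signatures, the published protocols that overcome this on arbitrary dynamic graphs need exponential communication. We give a deterministic protocol of quasi-polynomial cost. There are $N$ synchronous clients with known names and authenticated links, and a fixed set of at most $f$ of them is Byzantine. The adversary may change the graph in every round, provided that the union of any $\tau$ consecutive graphs is $(2f+1)$-connected. Using one bit per link per round, the protocol delivers every honest client's $L$-bit input to all honest clients in $\tau L\,2^{O(\log^{15}N)}$ rounds. It never outputs a wrong bit for an honest source, even when connectivity fails. The threshold $2f+1$ is optimal. When the connectivity assumption holds with known $\tau$, a variant needs only $\tau\big(O(N^6L)+2^{O(\log^{15}N)}\big)$ rounds. In particular, honest clients can discover one another's exact neighbor lists. The results are asymptotic, and the exponents are too large for deployment.

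## I. Introduction

In decentralized federated learning, clients exchange models without a server. When they move, they must also find out who is connected to whom, and this information comes from peers who may lie.

Vaishnav et al. [1] address the problem with DMTT. Their protocol forwards topology claims under a hop limit and a budget, and in its high-assurance mode it requires support along disjoint paths. They settle for an approximate view of the topology, and their convergence analysis takes the quality of screening as an assumption. This leaves a basic question. Can limited forwarding guarantee that true claims get through a changing network while forged ones do not?

If every client already holds everyone's public key, flooding signed claims is enough. A system without a coordinator may have nobody to certify such keys, so we assume only that a client can identify its current neighbors. In this setting the conditions for solvability are known, for static graphs [2], [3] and for dynamic ones [4], [5]. The known dynamic protocol forwards a separate message for each set of relays. Trying every possible Byzantine set instead costs $N^{O(f)}$.

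A budget is hard to impose because a liar can invent exponentially many routes, and an honest relay cannot tell which ones a distant client needs. Mobility makes this worse. A route that has been checked may never appear again, so there is no network to learn once and then reuse.

We show that quasi-polynomial communication suffices at the optimal connectivity. The protocol, Keyed Bundle Merging (KBM), has the three layers in Table I.

**Table I. Layers of KBM**

| Layer | Role |
|---|---|
| Exchange | Turns one-bit contacts into logical rounds, each covering a well-connected graph. |
| Leader hierarchy | Tries every sequence of short keys. Under at least one sequence, it provides all-to-all communication. |
| Verification | Accepts only true bits, without identifying a good key sequence. |

**Contributions.**

1. **Quasi-polynomial delivery.** Under joint $(2f+1)$-connectivity, KBM delivers all honest inputs over one-bit links against an adversary that controls the topology (Theorem 1).
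2. **Checkable bundles of routes.** A greedy rule finds bundles whose reliability can be tested with a polylogarithmic sample of the Byzantine set. Such bundles merge a constant fraction of the leader groups at each level, until only polylogarithmically many groups remain.
3. **Keys that survive mobility.** All keys of a level share one record of routes, whose size is fixed before the key length is chosen. The adversary therefore cannot spoil them all.
4. **Long messages and learning.** Under the same connectivity assumption with known $\tau$, the quasi-polynomial term becomes additive (Theorem 2). This yields topology discovery and a simulation of learning protocols designed for complete networks (Corollary 2).

## II. Related Work

**Static networks.** Dolev [2] showed that $(2f+1)$-connectivity is necessary and sufficient for reliable communication, even with unknown topology. Nesterenko and Tixeuil [3] studied topology discovery, and Subramanian et al. [6] studied broadcast without prior key distribution. Bonomi et al. [7] reduce the observed cost of Dolev's factorial flooding. Hitron and Parter [8] tolerate $t$ adversarial edges in $(tD\log N)^{O(t)}$ rounds on graphs of diameter $D$. All of these works fix the graph.

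**Dynamic networks.** The closest work is by Maurer, Tixeuil and Défago [4]. They prove that one client can reliably reach another exactly when no $2f$ other clients intercept all time-respecting paths between them. Bonomi, Farina and Tixeuil [5] extend this to all pairs and all starting times, with links of unbounded capacity. We know of no published subexponential protocol for these networks, even when every snapshot is $(2f+1)$-connected. Our assumption is the Byzantine version of the joint connectivity used in decentralized optimization [9].

**Techniques.** We borrow several ideas.

- Counting the rounds in which progress occurs is standard for dynamic networks [10].
- Joining a random dominating set by paths with two inner vertices comes from Censor-Hillel, Ghaffari and Kuhn [11].
- Our partner lemma combines a hypergraph view of disjoint paths [12] with an entropy-increment argument for random walks [13]. It is close in spirit to bounds on fault-tolerant spanners [14].
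- Verification uses multiplicative-weights path packing [15].
- Theorem 2 uses dispute control [16].

## III. Problem Formulation

### A. System and Communication Model

The clients are $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. They know $N$ and $f$, start together, and run in synchronous rounds. Round $t$ has an undirected graph $\mathcal G^t$. In that round each client learns the names of its neighbors and sends one bit to each. A missing bit is read as $0$.

### B. Adversary Model

A fixed set $\mathcal B$ of at most $f$ clients is Byzantine, and $\mathcal H=\mathcal V\setminus\mathcal B$ is honest. The adversary sees all inputs and states and has unlimited computing power. It chooses the Byzantine clients' bits and every graph $\mathcal G^t$.

**Assumption 1 (joint connectivity).** The union of any $\tau$ consecutive graphs induces an $(f+1)$-connected graph on $\mathcal H$.

This holds whenever each such union is $(2f+1)$-connected. Individual snapshots may be disconnected.

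### C. Objective

Each honest client $s$ has an input $z_s\in\{0,1\}^L$, with $L\ge1$. We require two properties.

- **Safety:** no honest client accepts a wrong value for a bit of an honest client's input.
- **Delivery:** every honest client accepts all bits of every honest input.

Nothing is required for the input of a Byzantine source.

## IV. The KBM Protocol

Put $\Lambda=\lceil\log_2N\rceil$. This section treats $f\ge C_0\Lambda^{13}$, where the absolute constant $C_0$ is large enough that $\omega\ge1$ and $q\le1$ in Table II. Smaller $f$ is handled by enumeration in Appendix F.

**Table II. Parameters**

| Parameter | Value | Order |
|---|---|---|
| Path length $\ell$ | $96\Lambda$ | $O(\Lambda)$ |
| Quota $\omega$ | $\lfloor(f+1)/(256\Lambda)\rfloor$ | $\Theta(f/\Lambda)$ |
| Load cap $c$ | $\lceil16f\ell/\omega\rceil$ | $O(\Lambda^2)$ |
| Region size $r$ | $\lceil112fc/\omega\rceil$ | $O(\Lambda^3)$ |
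| Hop limit $\rho$ | $80r+4\ell$ | $O(\Lambda^3)$ |
| Tolerance $\epsilon$ | $\omega/(30r)$ | $\Omega(f/\Lambda^4)$ |
| Levels $I$ | $32\Lambda$ | $O(\Lambda)$ |
| Iterations $Q$ | $41f^3\Lambda$ | $O(N^3\Lambda)$ |
| Independence $\nu$ | least even integer with $2^{\nu-4}\ge4r^2QN^{(\rho+4)(I+2r+2)}$ | $O(\Lambda^7)$ |
| Field size $p$ | least prime above $N$ | $O(N)$ |
| Sampling rate $q$ | least multiple of $1/p$ with $q\ge8c\nu/\epsilon$ | $O(\Lambda^{13}/f)$ |

### A. Exchanges and Route Flooding

An *exchange* is a subroutine in which each client supplies a string of prescribed length and obtains strings attributed to some other clients. A call is *sound* if every string that an honest client attributes to an honest client is that client's input. A sound call *realizes* a graph $K$ on $\mathcal H$ if the two ends of each edge obtain each other's inputs. Clients do not know $K$.

**Basic.** For $B$-bit strings, this exchange runs for $(N^2B+1)\tau$ rounds. On its $j$th contact with a given client during the call, a client sends bit $j$ of its string, for $j\le B$. After $B$ contacts, the recipient attributes the string to it.

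A *route* is any sequence of names, and its length $|P|$ is one less than the number of its terms.

**Flood.** This procedure uses an underlying exchange. Client $v$ keeps a table that maps routes ending at $v$ to strings. Initially the table maps $(v)$ to $v$'s input. In each of $N^{\rho+2}$ calls, every client supplies its table.

Suppose the table attributed to $u$ contains a route $P$ that ends at $u$ and has $|P|<\rho$. Then $v$ inserts $P$ followed by $v$, with the same string, unless that route is already present. We write $\mathrm{Tab}_t(v)$ for the table after call $t$.

Tables and lists are encoded with one fixed-length slot per possible entry. All string lengths and schedules are therefore independent of the adversary.

### B. Keys and Leaders

A *key* is a pair $\kappa=(\varphi,Z)$. Here $\varphi$ is a polynomial of degree below $\nu$ over $\mathbb F_p=\{0,\dots,p-1\}$, and $Z\subseteq\mathcal V$ has size at most $2qf$. The key defines the sample
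$$R=\{u\in\mathcal V:\varphi(u)<qp\}.$$
It is *truthful* if $Z=R\cap\mathcal B$. There are $2^{O(\Lambda^{14})}$ keys. They are public, and the protocol tries all sequences $(\kappa_0,\dots,\kappa_I)$.

The first key $\kappa_0$ determines the *leaders* $D=R\setminus Z$.

**Close.** This exchange uses leaders as trusted relays. Each client keeps at most one string per name, starting with its own input. It supplies this list in $N^2$ calls of an underlying exchange. From the list attributed to $u$, it copies the entry for $u$. If $u\in D$, it copies all entries. Existing entries are never overwritten, and the final list is the output.

### C. Bundle Construction

A *marked route* is a route together with one non-leader on it, called its *mark*. In a collection of marked routes, the *load* of a non-leader $u$ is the number of routes that contain $u$ and whose mark is not $u$.

A *bundle* is a collection of marked routes between the same two leaders, with distinct marks and all loads at most $c$. Its routes may be read in either direction.

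Algorithm 1 takes pairs of leaders $(X_a,Y_a)$ for $1\le a\le r$, with the $X_a$ distinct and $X_a\ne Y_a$. It also takes a family $\mathcal W$ of routes of length at most $2\ell$. A *label* is a set $\{a\}$, whose ends are $X_a,Y_a$, or a set $\{a,a'\}$, whose ends are $X_a,X_{a'}$. Index $a$ *owns* the routes whose label contains $a$.

> **Algorithm 1: Greedy bundles**
>
> 1. Start with no selected routes. Call a non-leader *heavy* when its load over all selected routes equals $c$.
> 2. While possible, select the lexicographically first label $J$, route $P\in\mathcal W$ and mark $b$ such that:
>    - $P$ joins the ends of $J$;
>    - no vertex of $P$ other than $b$ is heavy;
>    - each $a\in J$ owns fewer than $f+\omega$ routes, none of them marked $b$.
> 3. For each label $J$, return the bundle $B_J$ of routes selected with that label.

Given a key $(\varphi,Z)$, the *voting routes* of a bundle $B$ are those whose mark lies in $R\setminus Z$. Define
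$$\hat g(B)=\frac{\#\{\text{voting routes}\}}q,\qquad \hat e(B)=\frac1q\sum_{u\in Z}\mathrm{load}_B(u),$$
where leaders have load zero. The key *certifies* $B$ if
$$\hat g(B)\ge4\hat e(B)+6\epsilon.\tag{1}$$

### D. The Leader Hierarchy

Let $E_0$ be Close run on Basic. For $1\le i\le I$, let $E_i$ be Close run on the exchange Merge of Algorithm 2, which in turn uses $E_{i-1}$.

There is one instance of $E_i$ for each $(\kappa_0,\dots,\kappa_i)$, and all instances run in lockstep. **Instances that differ only in their last key share their underlying calls, by concatenating their strings.** In particular, all instances of $E_0$ share the same calls of Basic.

> **Algorithm 2: Merge at client $v$, for fixed $\kappa_0,\dots,\kappa_{i-1}$**
>
> 1. Run one Flood over $E_{i-1}$ on the concatenation of the inputs for all values of $\kappa_i$.
> 2. If $v\in D$, enumerate all *guesses*. A guess consists of a call number $t$, pairs $(X_a,Y_a)_{a\le r}$ as above, and a route $W_u$ from each named leader $u$ to $v$ with $|W_u|\le\rho-2\ell$. For each guess:
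>    - Let $\mathcal T(u)$ contain the routes $P$ ending at $u$ such that $|P|\le2\ell$ and $P\circ W_u\in\mathrm{Tab}_t(v)$. The concatenation $\circ$ writes $u$ once.
>    - Let $\mathcal W$ contain each route from a named leader $u$ to a named leader $u'$ that lies in $\mathcal T(u')$ and whose reverse lies in $\mathcal T(u)$.
>    - Run Algorithm 1. Each returned bundle with $v$ as an end is a *candidate*.
> 3. For each $\kappa_i$, read that key's component of the strings in the final table:
>    - Attribute to $u$ the string stored for the route $(u,v)$, if present.
>    - Attribute $\mu$ to a leader $Y$ if $\kappa_i$ certifies a candidate between $Y$ and $v$, and more than half of its voting routes, read toward $v$, are stored with $\mu$.
>    - If several strings qualify for one client, keep the first.

**Finish.** This last exchange runs Flood over $E_I$. Client $v$ attributes $\mu$ to $s$ if the routes from $s$ stored with $\mu$ admit nonnegative weights that satisfy two conditions. Their total is at least $f+1$, and each name outside $D\cup\{s,v\}$ lies on routes of total weight at most $1$. This test is a linear program.

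### E. Verification

Under a wrong key sequence, the hierarchy may return anything. KBM therefore uses it only to announce routing weights.

Algorithm 3 has one instance for each key sequence, source $s$, target $v\ne s$, position $j$ and value $\sigma\in\{0,1\}$. All instances run in lockstep with concatenated strings. A *record* is a set of names.

> **Algorithm 3: KBM verification**
>
> 1. Client $v$ sets $n_u=0$ for all $u\ne s,v$.
> 2. Repeat $Q$ times:
>    - **Announce.** Client $v$ computes $y_u=(1+\frac1{4f})^{n_u}$, $\Phi=\sum_{u\ne s,v}y_u$ and $x_u=\lceil4fNy_u/\Phi\rceil$, and sets $x_s=x_v=0$. It announces $x$ through Finish. A client with no valid announcement uses $x=0$.
>    - **Initialize.** Client $s$ holds the record $\emptyset$ if bit $j$ of $z_s$ is $\sigma$. All other clients hold no record.
>    - **Relay.** In each of $7fN^2$ calls of Basic, clients supply their records. A client other than $s$ that obtains $A$ from $u$ adopts $A\cup\{u\}$ if it has no record, or if this set has strictly smaller $x$-weight than its record.
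>    - **Count.** Client $v$ increments $n_u$ for each $u\ne s,v$ in its record.
> 3. Client $v$ accepts $\sigma$ if it held a record in every iteration and $\max_un_u<Q/f$.

## V. Correctness and Complexity

All proofs are in the appendix.

### A. Main theorem

**Theorem 1.** *In the model of Section III, for all $N,f,\tau,L$, KBM is deterministic and runs for at most*
$$\tau L\,2^{O(\log^{15}N)}$$
*rounds. Its local computation is polynomial in this bound. Safety holds on every graph sequence, and delivery holds under Assumption 1.*

**Remark 1 (The connectivity threshold).** On a static graph with a vertex cut of size $2f$, no protocol provides both safety and delivery [2]. Conversely, let $N\ge2f+2$, and suppose the necessary condition of [4] holds for all pairs in every window of $\tau$ rounds. Time-respecting paths are paths in the window's union, so that union is $(2f+1)$-connected. Thus, on any schedule where unlimited bandwidth permits all-pairs delivery within every such window, one-bit links lose only a factor $L\,2^{O(\log^{15}N)}$.

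**Corollary 1.** *If Assumption 1 holds for an unknown $\tau$, safety and delivery within $\tau L\,2^{O(\log^{15}N)}$ rounds are still achievable. Clients then keep relaying after they accept.*

### B. Why public keys suffice

The adversary can design a false bundle that passes the test (1) for any one key. However, Step 2 of Algorithm 2 does not use $\kappa_i$, so all keys of that level face the same candidates.

The number of candidates depends on the number of logical calls, which does not depend on the number of keys. Adding keys only lengthens the strings that Basic transmits. We can therefore choose $\nu$ so large that the candidates of an entire execution cannot fool every truthful key.

### C. Long messages and learning

**Theorem 2.** *Under Assumption 1 with known $\tau$, a deterministic protocol achieves safety and delivery in*
$$\tau\left(O(N^6L)+2^{O(\log^{15}N)}\right)$$
*rounds.*

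**Corollary 2.** *Under Assumption 1 with known $\tau$:*

1. *Every honest client can learn the exact neighbor list that each honest client had in a given round, within $\tau2^{O(\log^{15}N)}$ further rounds.*
2. *One round of a synchronous protocol on the complete authenticated network, with $L$-bit messages, can be simulated in $\tau\big(O(N^7L)+2^{O(\log^{15}N)}\big)$ rounds with the same Byzantine set. Messages are not kept secret.*

A robust learning algorithm that assumes all-to-all communication, and does not rely on private channels, therefore keeps its guarantees in this model.

## VI. Conclusions and Future Work

In a synchronous network that is jointly $(2f+1)$-connected, exact dissemination of honest topology claims needs neither signatures nor exponential forwarding. This holds even when the adversary changes the graph in every round.

KBM is a complexity result, and we report no experiments. At practical network sizes, its bound is worse than enumerating Byzantine sets. We do not know whether polynomial cost is possible for these dynamic networks, or whether synchronized rounds can be dropped.

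## Appendix A. Properties of the exchanges

**Lemma 1.** *Basic is always sound. Under Assumption 1, each call realizes an $(f+1)$-connected graph on $\mathcal H$.*

*Proof.* Links are authenticated, and both ends count the same contacts. This gives soundness.

Honest clients send one another at most $N^2B$ input bits. So in one of the $N^2B+1$ consecutive windows of $\tau$ rounds, they send none. Every honest pair that meets in this window has already finished in both directions. The call therefore realizes the window's union on $\mathcal H$. ∎

In the next two lemmas, every underlying call is sound and realizes some specified graph.

**Lemma 2 (Flood).** *Let $P$ be a route ending at $u$, and let $W$ be a route from $u$ to $v$, with $|P|+|W|\le\rho$.*

*(a) If all names on $W$ are honest and $P\circ W\in\mathrm{Tab}_t(v)$, then $P\in\mathrm{Tab}_t(u)$ with the same string. In particular, a stored route of honest names carries its first client's input.*

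*(b) There is a call $t^*$, with graph $K$, such that for all such $P$ and all walks $W$ of $K$, $P\in\mathrm{Tab}_{t^*}(u)$ implies $P\circ W\in\mathrm{Tab}_{t^*}(v)$.*

*Proof.* An honest client inserts a route only from the table attributed to the route's second-to-last name. Entries never change. Backward induction along $W$ gives (a).

There are fewer than $N^{\rho+2}$ routes of length at most $\rho$, and each can enter only its last client's table. Hence some call $t^*$ changes no honest table. At that call, every extension of a stored route across an edge of $K$ is already present, if its length is at most $\rho$. Induction along $W$ gives (b). ∎

**Lemma 3 (Close).** *If $D\subseteq\mathcal H$, then Close is sound. For the graph $K$ of one of its calls, it realizes $K$ with every component of $K[D]$ completed to a clique.*

*Proof.* An entry for an honest name is copied only from that client or from a leader. Soundness follows by induction on the calls.

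Honest clients add fewer than $N^2$ entries, so some call adds none. In that call's graph, neighbors already hold each other's inputs, and adjacent leaders hold entries for the same names. Thus every leader holds the inputs of its whole component. ∎

## Appendix B. Partners joined by many short paths

Assume $D\subseteq\mathcal H$. A graph $K$ on $\mathcal H$ is *admissible* if three conditions hold:

- it is $(f+1)$-connected;
- every non-leader has a neighbor in $D$;
- every component of $K[D]$ is a clique.

These components are the *groups*. Fix one *representative* in each group.

For each honest $u$, let $C(u)$ be its group if it is a leader, and an adjacent group otherwise. We use the following observation twice.

> **(S)** If $uu'$ is an edge of $K$, the representatives of $C(u)$ and $C(u')$ are joined by a walk of length at most $5$ whose non-leaders are among $u,u'$.

A representative $Y\ne X$ is a *partner* of the representative $X$ if, for every set $A$ of at most $2\omega$ non-leaders, $K-A$ has an $X$–$Y$ path of length at most $\ell$.

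**Lemma 4.** *In an admissible graph with $m\ge2$ groups, at least $m/2$ representatives have a partner.*

*Proof.*

**Step 1: Disjoint links.** A *link* of a group $C$ has one of two forms:

- a non-leader $b$ adjacent to $C$ and to another group;
- an edge $xb$ between non-leaders, where $x$ is adjacent to $C$ and to no other group, and $b$ is adjacent to a group other than $C$.

Call $b$ the *head* and $x$ the *tail*.

For any set $A$ of at most $f$ non-leaders, $C$ has a link avoiding $A$. To see this, let $U$ consist of $C$ and its neighbors outside $A$. It contains no other leader. If a non-leader of $U$ is adjacent to another group, it is a link.

Otherwise, use the connectivity of $K-A$ to take an edge $xb$ of $K-A$ with $x\in U$ and $b\notin U$. Then $x\notin C$, so $x$ is a non-leader adjacent to no other group. Hence $b$ is a non-leader. Since $b$ is not adjacent to $C$, it is adjacent to another group, and $xb$ is a link.

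Choosing greedily, we give each group exactly $k_0=\lceil(f+1)/2\rceil$ vertex-disjoint links.

**Step 2: A random walk on groups.** For each head $b$, let $h_b$ be the set of groups that chose a link with head $b$. If there is only one, add another group adjacent to $b$. Let $\deg C$ count the sets $h_b$ containing $C$. Then
$$\deg C\ge k_0,\qquad\sum_C\deg C\le2k_0m.$$

The *piece* of $b$ consists of $b$ and the tails of the chosen links with head $b$. A vertex is the tail of at most one chosen link, so it lies in at most two pieces. The representatives of any two groups in $h_b$ are joined by a walk of length at most $6$ whose non-leaders lie in the piece of $b$.

From $C$, choose uniformly a head $b$ with $C\in h_b$, and move to a uniform member of $h_b\setminus\{C\}$. This chain, with transition matrix $M$, is reversible for $\pi(C)\propto\deg C$. Moreover, $\pi(C)\ge1/(2m)$.

**Step 3: An entropy increment.** Let $(C_t)$ be the stationary chain, and let $H_t$ be the entropy of $C_t$ given $C_0$, in nats. Then $H_0=0$ and $H_t\le\ln N\le\Lambda$. So some $1\le t\le8\Lambda$ has $H_t-H_{t-1}\le1/8$. By the Markov property and stationarity,
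$$H_t-H_{t-1}=\mathbb E\,\mathrm{KL}\big(M^{t-1}(C_1,\cdot)\,\big\|\,M^t(C_0,\cdot)\big).$$
The divergence exceeds $1/2$ with probability at most $1/4$.

Call $C$ *good* if this divergence is at most $1/2$ for $C_0=C$ and some $C_1=C'\ne C$. Since the chain always moves, the other groups have $\pi$-measure at most $1/4$. There are therefore at most $m/2$ of them.

**Step 4: Avoiding a set.** Take a good $C$ and its $C'$. By Pinsker's inequality, a $t$-step walk from $C$ and a $(t-1)$-step walk from $C'$ can be coupled to end in the same group with probability at least $1/2$.

Let $A$ contain at most $2\omega$ non-leaders. Each step uses a piece meeting $A$ with probability at most
$$\frac{2|A|}{k_0}\le\frac{8\omega}{f+1}\le\frac1{32\Lambda}.$$
The two walks have fewer than $16\Lambda$ steps in total. So with positive probability they end together and use no such piece. This gives a walk in $K-A$ between the two representatives of length at most $96\Lambda=\ell$, which contains the required path. ∎

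## Appendix C. The greedy rule finds clean bundles

For a bundle $B$, let $g(B)$ be its number of honest marks, and let
$$e(B)=\sum_{u\in\mathcal B}\mathrm{load}_B(u).$$

**Lemma 5.** *Let $K$ be admissible, and let $X_1,\dots,X_r$ be distinct representatives with partners $Y_1,\dots,Y_r$. Suppose $\mathcal W$ contains every walk of $K$ of length at most $2\ell$ between these leaders. Then at least $r/2$ indices belong to a label $J$ for which Algorithm 1 returns*
$$g(B_J)-7e(B_J)\ge15\epsilon.$$

*Proof.*

**Step 1: Few vertices are heavy.** At most $r(f+\omega)\le2rf$ routes are selected, and each adds at most $2\ell$ to the total load. The final set $S$ of heavy vertices therefore satisfies
$$|S|\le4rf\ell/c\le r\omega/4.$$

**Step 2: Most indices obtain many honest marks.** Call $a$ *unserved* if the set $M_a$ of honest marks on its routes has fewer than $\omega$ elements. Its marks are distinct, so an unserved index owns fewer than $f+\omega$ routes.

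For an unserved $a$, let $S_a$ consist of those $b\in S\setminus M_a$ that are reached from $X_a$ by a path in $K$ of length at most $\ell$ whose only heavy vertex is $b$. We claim that $|S_a|>\omega$.

Otherwise, the partner property gives an $X_a$–$Y_a$ path $P$ in $K$ of length at most $\ell$ that avoids $M_a\cup S_a$. It has no heavy vertex, because the first one would belong to $S_a$. It contains a non-leader $b$, because its ends lie in different groups. This $b$ is honest and outside $M_a$. So Algorithm 1 could still select $P$ with mark $b$ and label $\{a\}$, a contradiction.

The sets $S_a$ of different unserved indices are disjoint. If $b\in S_a\cap S_{a'}$, joining the two paths at $b$ gives a route that could still be selected with mark $b$ and label $\{a,a'\}$. Consequently, at most $|S|/\omega\le r/4$ indices are unserved.

**Step 3: Averaging.** No load exceeds $c$, so $\sum_Je(B_J)\le fc$. Each label has at most two indices. Hence at most $r/4$ indices satisfy $\sum_{J\ni a}e(B_J)>8fc/r$.

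At least $r/2$ indices remain after excluding these and the unserved ones. Each of them satisfies
$$\sum_{J\ni a}\big(g(B_J)-7e(B_J)\big)\ge\omega-\frac{56fc}r\ge\frac\omega2.$$
This sum has $r$ terms, so one of them is at least $\omega/(2r)=15\epsilon$. ∎

## Appendix D. Sampling and certification

For $\psi:\mathcal V\to[0,c]$, write $\psi(A)=\sum_{u\in A}\psi(u)$. A key is *accurate* for $\psi$ if
$$\big|\psi(R)/q-\psi(\mathcal V)\big|\le\psi(\mathcal V)/4+\epsilon.$$

**Lemma 6.** *For any family of fewer than $2^{\nu-4}$ such functions, some truthful key is accurate for all of them.*

*Proof.* We use the tail bound of Bellare and Rompel [17, Lemma 2.3]. Let $\nu\ge4$ be even, and let $X$ be a sum of $\nu$-wise independent $[0,1]$-valued variables with $\mathbb EX=\mu$. Then, for $\alpha>0$,
$$\Pr\big[|X-\mu|\ge\alpha\big]\le8\left(\frac{\nu\mu+\nu^2}{\alpha^2}\right)^{\nu/2}.$$
For $\alpha=\mu/4+8\nu$, the right side is at most $8\cdot2^{-\nu}$.

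Choose $\varphi$ uniformly. The events $u\in R$ are then $\nu$-wise independent and have probability $q$. Apply the bound to $X=\psi(R)/c$. Since $8c\nu/q\le\epsilon$, accuracy for $\psi$ fails with probability at most $8\cdot2^{-\nu}$.

By a union bound, some $\varphi$ is accurate for the whole family and for the indicator of $\mathcal B$. Put $Z=R\cap\mathcal B$. Then $|Z|\le q(5f/4+\epsilon)\le2qf$, so $(\varphi,Z)$ is a truthful key. ∎

Associate three functions with a bundle $B$:

- the indicator of its honest marks;
- its load, restricted to $\mathcal B$;
- the indicator of those honest marks whose route contains a Byzantine name.

**Lemma 7.** *Let $D\subseteq\mathcal H$, and let a truthful key be accurate for the three functions of $B$.*

*(a) If the key certifies $B$, more than half of the voting routes contain only honest names.*

*(b) If $g(B)-7e(B)\ge15\epsilon$, the key certifies $B$.*

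*Proof.* We omit the argument $B$. Accuracy gives
$$\hat g\ge\tfrac34g-\epsilon,\qquad\tfrac34e-\epsilon\le\hat e\le\tfrac54e+\epsilon.$$

A route with an honest mark and a Byzantine name contributes at least $1$ to $e$. So the third function sums to at most $e$. Voting routes have honest marks. If $n_{\rm bad}$ of them contain a Byzantine name, then
$$n_{\rm bad}/q\le\tfrac54e+\epsilon\le\tfrac53\hat e+\tfrac83\epsilon<2\hat e+3\epsilon.$$
Under (1), the last expression is at most $\hat g/2$. This proves (a).

For (b),
$$\hat g-4\hat e\ge\tfrac34g-5e-5\epsilon\ge\tfrac34(g-7e)-5\epsilon\ge6\epsilon.\qquad∎$$

## Appendix E. One key sequence succeeds

**Lemma 8.** *In every execution satisfying Assumption 1, there is a key sequence under which all $Q$ calls of Finish realize the complete graph on $\mathcal H$.*

*Proof.* Fix the entire execution, including the adversary's behavior in all instances. We choose the keys in order. Put
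$$m_i=\max\{2r,\ (31/32)^iN\}.$$
We show by induction that every call of the chosen instance of $E_i$ realizes an admissible graph with at most $m_i$ groups.

**Step 1: Counting.** Each instance in the hierarchy, and the Basic exchange beneath it, is called at most
$$T=QN^{(\rho+4)(I+1)}$$
times. In one Merge, there are at most $N$ clients, $N^{\rho+2}$ call numbers and $N^{2r(\rho+2)}$ choices of routes, which also determine the named leaders. Each guess yields at most $r^2$ bundles.

For a fixed prefix $\kappa_0,\dots,\kappa_{i-1}$, honest clients therefore form at most
$$r^2QN^{(\rho+4)(I+2r+2)}\le2^{\nu-6}$$
candidates in the whole execution. This family is the same for all $\kappa_i$.

**Step 2: The leaders.** For each call of Basic beneath $E_0$, fix a graph given by Lemma 1. These calls are shared by all $\kappa_0$. Apply Lemma 6 to the indicators of all neighborhoods in these graphs, of which there are at most $NT<2^{\nu-4}$. Take the resulting key as $\kappa_0$.

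Then $D=R\cap\mathcal H$. Each neighborhood has at least $f+1$ honest members, and $\frac34(f+1)>\epsilon$, so it meets $D$. Lemma 3 proves the claim for $i=0$.

**Step 3: Soundness at level $i$.** Assume the claim for $i-1$. Apply Lemma 6 to the three functions of every candidate counted in Step 1, and take the resulting key as $\kappa_i$. By Lemmas 2(a) and 7(a), every call of Merge under this key is sound.

**Step 4: Regions.** Consider one call of Merge. Take $t^*$ and $K$ from Lemma 2(b), and let $K$ have $m\le m_{i-1}$ groups. Merge realizes $K$ through its direct routes. If $m<2r$, then $m\le m_i$ already, so assume $m\ge2r$.

By (S), joining representatives at distance at most $5$ gives a connected graph. A depth-first tour of a spanning tree gives a walk in $K$ of length at most $10m$ through all representatives.

List the representatives that have partners in order of first visit, and cut the list into consecutive blocks of size $r$. By Lemma 4, there are at least $\lfloor m/(2r)\rfloor\ge m/(4r)$ full blocks. Their spans along the tour are disjoint, so at most $m/(8r)$ blocks span more than $80r$ edges. Call the other full blocks *regions*. There are at least $m/(8r)$ regions.

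**Step 5: New edges in both directions.** Fix a region $X_1,\dots,X_r$, with partners $Y_1,\dots,Y_r$. Any two of these leaders are within distance $80r+2\ell=\rho-2\ell$ in $K$. Each of them therefore considers a guess with call number $t^*$, these pairs in this order, and routes $W_u$ that are walks of $K$.

For such a guess, both parts of Lemma 2 show that $\mathcal T(u)$ is exactly the set of routes of length at most $2\ell$ in $\mathrm{Tab}_{t^*}(u)$. Three facts follow:

- All these leaders run Algorithm 1 on the same input.
- Every selected route is stored at both of its ends, in the appropriate directions.
- By Lemma 2(b), $\mathcal W$ contains all walks of $K$ required by Lemma 5.

By Lemmas 5 and 7(b), at least $r/2$ members of the region are ends of certified bundles. The other end of each such bundle represents a different group, and both ends hold the bundle as a candidate. By Lemmas 7(a) and 2(a), each end obtains the other's input.

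Over all regions, at least $m/16$ groups gain an edge to another group. The number of components among the leaders thus falls by at least $m/32$, to at most $m_i$. Added edges preserve connectivity and domination. Lemma 3 completes the induction.

**Step 6: Finish.** We have $m_I=2r$. Let $s$ and $v$ be honest. By Lemma 2(a), a route from $s$ stored at $v$ with a false string contains a Byzantine name. That name lies outside $D\cup\{s,v\}$. Such routes have total weight at most $f$ in the linear program, so Finish is sound.

Now take $K$ from Lemma 2(b) for this call of Finish. It has $f+1$ internally disjoint $s$–$v$ paths. Map the vertices of one such path to their groups $C(u)$. This gives a walk on at most $2r$ groups, and we delete its cycles.

By (S), we obtain an $s$–$v$ walk in $K$ of length at most $5(2r-1)+4\le\rho$ whose non-leaders all lie on the original path. The $f+1$ walks obtained in this way are disjoint outside $D\cup\{s,v\}$. By Lemma 2, all are stored at $v$ with the input of $s$. Giving each weight $1$ satisfies the linear program. ∎

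## Appendix F. Proofs of Theorem 1 and Corollary 1

**Safety.** Suppose $s$ and $v$ are honest and bit $j$ of $z_s$ is not $\sigma$. Then $s$ never holds a record. Basic is sound, so by induction every record held by an honest client contains a Byzantine name. If $v$ holds a record in all $Q$ iterations, some Byzantine $u$ has $n_u\ge Q/f$, and $v$ does not accept. This argument holds for every key sequence and every graph sequence.

**Delivery.** Use the key sequence of Lemma 8 and the true value $\sigma$. In each iteration, all honest clients use the same weights $x$. These are nonnegative integers with sum at most $(4f+1)N$.

Each client's record weight therefore changes at most $5fN+1$ times. So one of the $7fN^2$ calls of Basic changes no honest record weight and creates no honest record. Let $K$ be its graph.

Along any path of $K$ from $s$, every client then holds a record. The record weight increases by at most $x_u$ on leaving a vertex $u$. Of $f+1$ internally disjoint $s$–$v$ paths, one has inner weight at most $(4f+1)N/(f+1)$. Hence the final record $A$ of $v$ has at most this weight.

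Put $\eta=1/(4f)$. Since $y_u\le\Phi x_u/(4fN)$,
$$\sum_{u\in A\setminus\{s,v\}}y_u\le\frac{(1+\eta)\Phi}{f+1}.$$
So each iteration multiplies $\Phi$ by at most $1+\eta(1+\eta)/(f+1)$. Initially $\Phi\le N$. Using $\ln(1+\eta)\ge\eta/(1+\eta)$ and $(1+\eta)^2\le1+3/(4f)$, we obtain
$$n_u\le(4f+1)\ln N+\frac{Q(1+\eta)^2}{f+1}\le(4f+1)\ln N+\frac Qf-\frac Q{4f(f+1)}.$$
This is less than $Q/f$, because $Q=41f^3\Lambda>4f(f+1)(4f+1)\ln N$. Thus $v$ accepts.

**Cost.** The strings supplied to Finish have length $L\,N^{O(1)}$. Each level multiplies string lengths by at most $N^{O(\rho)}$ times the number of keys, which is $2^{O(\Lambda^{14})}$ in total. There are $O(\Lambda)$ levels, so Basic carries strings of length $L\,2^{O(\Lambda^{15})}$. The same bound holds for the concatenated records in Algorithm 3.

Basic is called $2^{O(\Lambda^5)}$ times, which gives the round bound. The enumerations, greedy selections and linear programs take time polynomial in that bound.

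**Small $f$.** Suppose $f<C_0\Lambda^{13}$. Create a token for every source $s$, position $j$, value $\sigma$ and set $F\not\ni s$ of size at most $f$. Client $s$ holds the token exactly when bit $j$ of $z_s$ is $\sigma$. During $N$ calls of Basic, other clients copy the token from any sender outside $F$. Client $v$ accepts $\sigma$ if it holds the token for every such $F\not\ni v$.

The choice $F=\mathcal B$ gives safety. Under Assumption 1, each call realizes a graph that remains connected after $F$ is removed. A true token therefore reaches a new honest client outside $F$ in every call, until all have it. The cost is $\tau LN^{O(f+1)}=\tau L\,2^{O(\Lambda^{14})}$. This completes the proof of Theorem 1. ∎

**Corollary 1.** Run KBM successively with window lengths $1,2,4,\dots$. Every run is safe, and the first run whose window length is at least $\tau$ delivers. The running times up to that point form a geometric sum. ∎

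## Appendix G. Proofs of Theorem 2 and Corollary 2

**Theorem 2.** Handle the sources one at a time on a fixed schedule. Consider an honest source $s$. It maintains a set $\Delta$ of *disputed pairs*, each containing a Byzantine client. It also maintains a set of *exposed* clients, all of which are Byzantine. Every pair containing an exposed client is in $\Delta$. Both sets start empty.

The source makes up to $N^2$ attempts. All announcements and reports use Theorem 1, and malformed reports are replaced by a default.

1. The source announces $\Delta$. During the attempt, clients ignore copies of $z_s$ sent across disputed pairs.
2. Initially only $s$ has a copy of $z_s$. In $N-1$ calls of Basic, each client without a copy adopts one offered to it. It notes the sender as its *parent* and notes the call number. Honest pairs are never disputed, so every honest client obtains a copy.
3. In one more call, clients compare copies. If $u$ sees that the copy of $u'$ differs from its own at position $j$, it reports one such complaint $(u',j)$. The source discards complaints that do not concern an undisputed pair of distinct clients.
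4. If no complaint remains, $s$ announces success and the clients accept their copies. Otherwise, it chooses a complaint $(u',j)$ by some $u$ and announces $j$. Every client then reports bit $j$ of its copy, its parent and its call number.

On success, copies agree along a connected graph on $\mathcal H$, so they all equal $z_s$. On failure, there are two cases.

- **No unexposed client reports a wrong bit.** Then $u$ and $u'$ both report the correct bit. They cannot both be honest, since $u$ complained that these bits differ. Add $\{u,u'\}$ to $\Delta$.
- **Some unexposed client reports a wrong bit.** Choose such a client $w$ with the smallest reported call number. If its reported parent is invalid or disputed with it, then $w$ is Byzantine and is exposed. Otherwise, $w$ and its parent cannot both be honest. If they were, the parent would hold the same wrong bit, so it would not be $s$, and it would report a smaller call number. Add this pair to $\Delta$.

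Each failure adds a new pair or exposes a new client. There are at most $N(N+1)/2<N^2$ failures, so some attempt succeeds.

Over all sources, the copies use $N^4$ calls of Basic on strings of length $L+1$. These take $O(\tau N^6L)$ rounds. There are also $O(N^3)$ uses of Theorem 1 on inputs of length $O(N^2+\log L)$. They take at most $\tau\Gamma(1+\log_2L)$ rounds, for some $\Gamma=2^{O(\log^{15}N)}$. Finally,
$$\Gamma\log_2L\le L+\Gamma\log_2\Gamma,$$
which gives the stated bound. ∎

**Corollary 2.** For part 1, use each client's $N$-bit neighbor list as its input in Theorem 1.

For part 2, use the concatenation of a client's outgoing messages as its input in Theorem 2, and replace missing outputs by a default. Messages between honest clients arrive unchanged. Any string attributed to a Byzantine client is one that it could have sent in the complete network. ∎
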